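# Bounding the Speedup of Local Perturbation in Federated Learning: The Sharp Constants 3/2 and π

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated clients normally evaluate gradients at their current iterates. Buttaci and Calafiore proposed evaluating them at perturbed points built from earlier models, at an unchanged step size, to speed up convergence on strongly convex losses. They left the design of better perturbations open. We determine how far this idea can go on ill-conditioned problems. Perturbations with linear time-invariant memory multiply the contraction exponent of FedAvg by at most 3/2, whatever the similarity graph, the memory length and the number of local steps. A moving average attains this constant. When each round uses one query point, we find the optimal contraction factor in closed form. At the step size of Buttaci and Calafiore it is $(1-\mu/L)(1-\mu/(2L))$. Finally, convex combinations of past iterates give a speedup of at most $\pi$, even when chosen with full knowledge of the losses. This constant is sharp on quadratics if clients need not reset to the global model.

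## 1 Introduction

In federated learning, a server and $C$ clients minimize $f=\sum_ip_if_i$ over $\mathbb R^D$. Only client $i$ has access to $f_i$, and the positive weights $p_i$ sum to one. In round $t$, each client receives the global model $x_t$ and takes $E$ stochastic gradient steps. Buttaci and Calafiore [1] study updates of the form

$$
w^i_{t,0}=x_t,\qquad w^i_{t,k+1}=w^i_{t,k}-\gamma\,g_i(\widetilde w^i_{t,k}),\qquad x_{t+1}=\sum_ip_iw^i_{t,E}.\tag{1}
$$

The choice $\widetilde w^i_{t,k}=w^i_{t,k}$ gives FedAvg [2]. Their choice is

$$
\widetilde w^i_{t,k}=\beta w^i_{t,k}+(1-\beta)u^i_t,\tag{2}
$$

where the *anchor* $u^i_t$ averages the latest models of the neighbors of $i$ in a similarity graph. For $L$-smooth, $\mu$-strongly convex losses and $\gamma=1/(2LE)$, their bound contracts by $1-\mu/((\beta+2)L)$ per round, which improves as $\beta$ decreases. They point out that $\widetilde w^i_{t,k}$ could be defined in many other ways, and they propose this as future work.

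**Contributions.** We answer two questions about that design space.

1. *What is the fastest contraction that a perturbation with fixed linear memory can give at a prescribed step size?*
2. *How much more can be gained by adaptively averaging the entire history?*

The answer to the first question is a speedup of exactly 3/2 as $\mu/L\to0$ (Section 4.2). Theorem 1 is the lower bound, and Theorems 2 and 3 give matching perturbations. These results also give the exact trade-off between rate and effective step size for time-invariant first-order methods, from step size $1/(3L)$ up to full acceleration.

For the second question, Theorem 4 bounds the limiting speedup by $\pi$. Theorem 5 shows that $\pi$ is approached on quadratics within the class covered by that bound (Section 4.3).

## 2 Related works

Lower bounds for FedAvg quantify the effects of noise and heterogeneity [3, 4, 5]. Wang [6] obtains a sharp trade-off between the bias and the conditioning induced by local updates. These works fix the form of the local method. We fix the step size and optimize over the points where gradients are evaluated.

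**Optimal first-order methods.** Without a constraint on the step size, the best contraction of the squared distance per gradient is $(1-\sqrt{\mu/L})^2$. Triple momentum attains it [7], and Drori and Taylor proved the matching lower bound [8]. Synthesis with integral quadratic constraints gives the same rate [9, 10]. This lower bound leaves room for an unbounded speedup in (1). Families of methods between gradient descent and triple momentum were designed in [11, 12] to trade speed for robustness. We know of no earlier sharp lower bound at a prescribed effective step size for general smooth strongly convex losses. Recent lower bounds on step size schedules [13, 14] concern a different resource.

**Exact rates of a given method.** Kharitenko and Scherer [15] used duality to show that the Zames–Falb stability test is exact in unrestricted dimension. Pasechnyuk-Vilensky and Takáč [16] characterize the rate of a stationary linear method through rotation–dilation orbits and finite-lag certificates. Pokutta and Stellato [17] determine the exact rate of Nesterov's method. These are the closest works in technique, and the separation argument in Lemma A.4 follows the idea of [15, 16]. Our new step reads a certificate as a Markov chain and refutes it using the chain's running minimum. This works for all methods at once and accommodates local steps.

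**Averaging and momentum.** Evaluating gradients at a moving average is known to be equivalent to heavy-ball momentum [18]. The tuning in Theorem 3 is a discrete counterpart of one in [19]. Both of our Lyapunov arguments use the one-step inequality familiar from [7, 11].

## 3 Our framework for general perturbations

### 3.1 Intuitive idea

An old iterate is typically farther from the minimizer, so its gradient moves the model farther at the same step size. Too much staleness causes oscillation. The best balance between these effects determines the attainable speedup.

### 3.2 Formulation

**Definition 1 (Stationary perturbation).** A perturbation is *stationary* if it has the form (2), with $\beta\in[0,1]$, and satisfies the following condition. Whenever all clients hold the same loss and use exact gradients, their anchors coincide and obey

$$
\sum_{j=0}^mB_ju_{t-j}=\sum_{j=0}^mA_jx_{t-j}\quad(t\ge0),\qquad u_t=x_t=x_0\quad(t<0).\tag{3}
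$$

The real coefficients satisfy $B_0\ne0$ and $\sum_jA_j=\sum_jB_j\ne0$. They and the order $m$ may depend on $\mu,L,\gamma,E$. To exclude degenerate filters, we require at least one of the following:

- Memory fades: $\sum_jB_jz^{-j}\neq0$ for $|z|\ge1$.
- The current model enters $\widetilde w^i_{t,0}$: $\beta B_0+(1-\beta)A_0\ne0$.

Nothing is required of the anchors when the clients differ. The definition therefore covers the algorithm of [1] with any graph, even one that changes between rounds. It also covers delays, moving averages and extrapolation with weights of either sign.

**Definition 2 (Averaging perturbation and averaging scheme).** A perturbation is *averaging* if each $\widetilde w^i_{t,k}$ lies in the convex hull of the iterates computed so far by all clients, including $x_0$.

More generally, in each step of an *averaging scheme*, every client picks two points $w',w''$ of this hull and computes $w'-\gamma g_i(w'')$. The output is a point of the final hull. All choices may depend arbitrarily on the history and on the losses.

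Running (1) for $T$ rounds with an averaging perturbation is an averaging scheme with $TE$ steps.

## 4 Theoretical analysis

We work under the following assumptions, with $\gamma\le1/L$.

**Assumption 1 (Full participation).** Every client takes part in every round.

**Assumption 2 (Bounded variance).** Stochastic gradients are unbiased, have variance at most $\sigma^2$, and use independent samples across clients and steps.

**Assumption 3 (Smoothness and strong convexity).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$.

Let $w_\star$ minimize $f$, with value $f_\star$. As in [1], put $\Delta=f(x_0)-f_\star$, $S=\sum_ip_i^2$ and $\Gamma=f_\star-\sum_ip_i\min f_i$. We also write

$$
q=\mu/L,\qquad a=\gamma E\mu .
$$

The step size of [1] corresponds to $a=q/2$.

**Definition 3 (Contraction factor and speedup).** The *contraction factor* $\bar r$ is the infimum of the numbers $r>0$ for which some constant $K$ satisfies

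$$
\|x_t-w_\star\|^2\le Kr^t\|x_0-w_\star\|^2
$$

for all $t$, all dimensions, all $x_0$ and all instances with $\sigma=\Gamma=0$. The *speedup* is $\ln(1/\bar r)/(2a)$.

Using $f-f_\star$ instead of the squared distance gives the same $\bar r$. Any guarantee whose additive terms vanish with $\sigma$ and $\Gamma$ has an exponential factor of at least $\bar r$.

### 4.1 Contraction of the baselines

**Proposition 1 (Baselines).** *Let $a<1$. FedAvg has $\bar r=(1-\gamma\mu)^{2E}$. The algorithm of [1] has $\bar r\ge(1-a)^2$ for every graph and every $\beta\in[0,1]$.*

*Proof.* When $\Gamma=0$, each exact gradient step multiplies the distance to the common minimizer by at most $1-\gamma\mu$. Equality holds for $f_i=\mu\|w\|^2/2$. On this instance, the algorithm of [1] has $u^i_t=x_t$ and $\widetilde w^i_{t,k}=(1-\beta\gamma\mu)^kx_t$. Hence $\|x_{t+1}\|\ge(1-a)\|x_t\|$. ∎

As $a\to0$, the speedup of FedAvg tends to one, and that of [1] is at most $1+o(1)$.

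### 4.2 Analysis of stationary perturbations

**Theorem 1 (Lower bound for stationary perturbations).** *Every stationary perturbation satisfies*

$$
\bar r\ \ge\ 1-\frac{3a}{1-q+a}.\tag{4}
$$

*If $a\ge q/3$, and $\beta=0$ or $E=1$, then*

$$
\bar r\ \ge\ r_\star:=\frac{(1-q)(1-a)}{1-q+2a}.\tag{5}
$$

*Both bounds hold already for identical clients.*

A second-order filter attains (5).

**Theorem 2 (An exactly optimal perturbation).** *Suppose $r_\star>(1-\sqrt q)^2$, and put $r=r_\star$ and $\delta=1-r$. Take $\beta=0$ and the common anchor given by*

$$
(1-q)u_t+r(q+\delta)u_{t-1}-r^2u_{t-2}=\frac{(\delta^2-q)x_t+2qr\,x_{t-1}-qr^2x_{t-2}}{a}.\tag{6}
$$

*This perturbation is stationary and has $\bar r\le r_\star$.*

Nonnegative weights achieve the same rate to first order, even with noise and arbitrary heterogeneity.

**Theorem 3 (Convergence with a moving average).** *Let $\gamma\le1/(2LE)$. Let $\rho\in(0,1)$ solve $1-\rho^2=a(1+\rho+\rho^2)$, so that $\rho^2=1-3a+O(a^2)$. Use the common anchor*

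$$
u_t=\rho^3u_{t-1}+(1-\rho^3)x_t,\qquad u_{-1}=x_0 .
$$

*For $\beta=0$ and any $\Gamma$,*

$$
\mathbb Ef(x_t)-f_\star\le\frac{4L\Delta}{\mu}\rho^{2t}+\frac{\gamma LS\sigma^2}{\mu}.
$$

*For $\beta>0$ we have $\bar r\le\rho^2+O(\sqrt\beta)$, with a constant depending only on $\mu,L,\gamma,E$.*

Setting $a=q/2$ in these three theorems gives our answer to the first question.

**Corollary 1.** *Let $\gamma=1/(2LE)$. The least contraction factor of a stationary perturbation with $\beta=0$ is*

$$
\Big(1-\frac\mu L\Big)\Big(1-\frac\mu{2L}\Big).
$$

*The supremum of the speedup over all stationary perturbations tends to $3/2$ as $\mu/L\to0$. The limit is unchanged if we require $\beta\in(0,1)$ and nonnegative weights.*

### 4.3 Analysis of averaging perturbations

**Theorem 4 (Lower bound for averaging schemes).** *Let $q<1/2$ and $n\ge1$. There are a quadratic loss on $\mathbb R^{n+1}$, shared by all clients, and a point $x_0\ne w_\star$ with the following property. With exact gradients, the output $x$ of every $n$-step averaging scheme satisfies*

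$$
\|x-w_\star\|^2\ge\frac1{2n+1}\exp\Big(-\frac{2\pi\gamma\mu n}{1-2q}\Big)\|x_0-w_\star\|^2 .
$$

*In particular, every averaging perturbation has speedup at most $\pi/(1-2q)$.*

**Theorem 5 (Sharpness on quadratics).** *Fix $q\in(0,1)$ and $0<R<\pi$. If $\gamma\mu$ is small enough, then for some $n\ge1$ there is an $n$-step averaging scheme, with at most $n$ clients and predetermined weights, such that*

$$
\|x-w_\star\|^2\le e^{-2R\gamma\mu n}\|x_0-w_\star\|^2
$$

*whenever the clients share a quadratic loss and use exact gradients.*

The scheme of Theorem 5 can be restarted from its output, so it sustains this rate.

## 5 Discussion

**The gain available at the original step size.** For $\gamma=1/(2LE)$, our results read as follows.

| Perturbation | Contraction factor | Speedup as $q\to0$ |
|---|---|---|
| None (FedAvg) | $(1-q/(2E))^{2E}$ | $1$ |
| That of [1], any graph | $\ge(1-q/2)^2$ | $\le1$ |
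| Best stationary with $\beta=0$ | $(1-q)(1-q/2)$ | $3/2$ |
| Any stationary | $\ge1-3q/(2-q)$ | $\le3/2$ |
| Any averaging | $\ge e^{-\pi q/(1-2q)}$ | $\le\pi$ |

The improvement from $1-q/3$ to $1-q/(\beta+2)$ in [1] compares two upper bounds. By Proposition 1, it does not reflect a first-order gain in the worst case. Such a gain requires anchors that remember earlier global models.

**Rate versus effective step size.** Consider a method

$$
z_{t+1}=z_t+\vartheta(z_t-z_{t-1})-\alpha\nabla f(y_t),
$$

where $|\vartheta|<1$ and $y_t$ is a fixed affine combination of recent iterates. The sequence $x_t=(z_t-\vartheta z_{t-1})/(1-\vartheta)$ follows (1) with a stationary perturbation, $\beta=0$ and $\gamma E=\alpha/(1-\vartheta)$. Thus (5) applies to heavy ball, Nesterov's method and their versions with longer memory. By Theorem 2, it is the exact optimum for every effective step size from $1/(3L)$ until $r_\star$ reaches the oracle limit $(1-\sqrt q)^2$ of [8].

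## 6 Limitations

Our lower bounds are worst-case statements, and their dimension grows with the horizon. They do not exclude gains on particular heterogeneous datasets, such as those observed in [1].

We attain 3/2 at $\beta=0$ and as $\beta\to0$. We have not shown that it is attainable for each fixed $\beta>0$ when $E>1$.

The scheme of Theorem 5 communicates at every step and does not reset the clients to a common model each round. It establishes sharpness and is not a practical proposal. For averaging perturbations of (1) on general losses, we prove only that the optimal limiting speedup lies in $[3/2,\pi]$.

## 7 Conclusions and future research

At a fixed small step size, the perturbations studied here improve the contraction exponent by only a constant factor. That factor is exactly 3/2 for stationary memory and at most $\pi$ for adaptive averaging. The main remaining question is whether adaptive averaging can beat 3/2 on all smooth strongly convex losses.

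# Appendices

We translate $w_\star$ to the origin throughout.

## A Proof of Theorem 1

All clients hold the same loss and use exact gradients. We first show that fast contraction rules out certain self-similar trajectories. Duality turns this fact into a certificate, which we then refute.

### A.1 Preliminary results

For a point $y$ with gradient $g$, write

$$
c=y-g/\mu,\qquad v=y-g/L=(1-q)y+qc .
$$

**Lemma A.1 (Interpolation, [20, Theorem 4]).** *Finitely many pairs $(y_i,g_i)$ satisfy $g_i=\nabla f(y_i)$ for some $L$-smooth, $\mu$-strongly convex $f$ if and only if there are reals $b_i$ such that*

$$
Q_{ij}:=b_j-b_i+\langle c_j-c_i,v_i\rangle\ge0\qquad\text{for all }i,j.
$$

This is the inequality of [20] after the change of variables

$$
h_i=(1-q)\Big(\frac{f(y_i)}{\mu}-\frac{\|y_i\|^2}2\Big)-\frac q2\|c_i\|^2,\qquad b_i=-h_i-\langle c_i,v_i\rangle .
$$

Equivalently, $Q_{ij}=h_i-h_j+\langle c_j,v_i-v_j\rangle$. We always include an index $\star$ for the minimizer, with all its data equal to zero.

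If $\beta=0$, a round is a single step of size $\gamma E$, and we replace $(\gamma,E)$ by $(\gamma E,1)$. We may therefore assume that $\beta>0$ or $E=1$. The only step size restriction used below is $\beta\gamma\le1/L$.

Write $y_{t,k}=\widetilde w_{t,k}$, and replace $A_j$ by $\beta B_j+(1-\beta)A_j$. The algorithm becomes

$$
\sum_jB_jy_{t-j,0}=\sum_jA_jx_{t-j},\qquad y_{t,k+1}=y_{t,k}-\beta\gamma g_{t,k},\qquad x_{t+1}=x_t-\gamma\sum_{k<E}g_{t,k}.\tag{7}
$$

Let $A(z)=\sum_jA_jz^{-j}$ and $B(z)=\sum_jB_jz^{-j}$. The first relation in (7) is an identity between the generating series of $y_{t,0}-x_0$ and $x_t-x_0$. We can thus cancel common factors and assume that $A,B$ are coprime polynomials in $z^{-1}$, with $A(1)=B(1)=1$. This preserves the alternatives in Definition 1.

Put $s=1-\beta\gamma\mu$, $a_k=\gamma\mu s^{E-1-k}$ and $\tilde a=\sum_{k<E}a_k\le a$. Substituting $g=\mu(y-c)$, the last two relations in (7) become

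$$
y_{t,k+1}=sy_{t,k}+(1-s)c_{t,k},\qquad x_{t+1}=x_t-\sum_{k<E}a_k(y_{t,0}-c_{t,k}).\tag{8}
$$

Consequently, for some convex combination $\hat c_{t,k}$ of $c_{t,0},\dots,c_{t,k}$,

$$
v_{t,k}=\theta_ky_{t,0}+(1-\theta_k)\hat c_{t,k},\qquad\theta_k=(1-q)s^k\ge1-q-a.\tag{9}
$$

Fix $r\in(0,1)$, and write $\rho=\sqrt r$ and $\delta=1-r$.

**Lemma A.2 (Linear stability).** *Suppose $\bar r<r$, and let $N(z)=(z-1)B(z)+\tilde aA(z)$. Then $1/N(z)=\sum_{j\ge1}\nu_jz^{-j}$, with $\sum_j|\nu_j|\rho^{-j}<\infty$ and $\sum_j\nu_j=1/\tilde a$.*

*Proof.* Run the algorithm on $\mu y^2/2$ from $x_0=1$, so that every $c_{t,k}$ is zero. Taking generating series in (7) and (8) gives

$$
\frac{\tilde aB(z)}{N(z)}=1-\frac{z-1}{z}\sum_{t\ge0}x_tz^{-t}.
$$

Since $\bar r<r$, the right side is analytic on a neighborhood of $\{|z|\ge\rho\}$. A zero of $N$ in that set would be a zero of $B$, and then of $A$, contradicting coprimality. Finally, $N(z)\sim B_0z$ at infinity and $N(1)=\tilde a$. ∎

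A *wave* is a family of vectors $\xi_t,c_{t,k}$ in a real Hilbert space, indexed by $t\in\mathbb Z$ and $0\le k<E$ and not all zero, with two properties:

- Shifting both round indices by one multiplies every inner product by $r$.
- The vectors $x_t=\sum_jB_j\xi_{t-j}$ and $y_{t,0}=\sum_jA_j\xi_{t-j}$ satisfy the second relation in (8).

The first relation in (8) then defines $y_{t,k}$, and hence $g_{t,k}$ and $v_{t,k}$. These vectors satisfy (7). The wave is *admissible* if there are $b_0,\dots,b_{E-1}\ge0$ such that the values $b_{t,k}=r^tb_k$ make every $Q_{ij}$ nonnegative, including those involving $\star$.

A wave does not have the constant initial history prescribed in (3). The next lemma shows that this makes no difference.

**Lemma A.3 (Realizing a wave).** *If $\bar r<r$, no wave is admissible.*

*Proof.* Suppose an admissible wave exists.

*Its global models are nonzero.* Otherwise all $x_t$ vanish, so $\sum_kg_{0,k}=0$. Interpolate round zero and $\star$ using Lemma A.1. If $E=1$, then $g_{0,0}=0$, and so $y_{0,0}=0$. If $\beta>0$, then $E$ strictly contractive gradient steps return to $y_{0,0}$, and again $y_{0,0}=0$. Thus all $y_{t,k}$ and $c_{t,k}$ vanish. Bézout's identity for $A,B$ now gives $\xi_t=0$, a contradiction. Hence $\|x_t\|^2=r^t\|x_0\|^2>0$.

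*A run with slack.* Run the algorithm on $\lambda\mu y^2/2$ from the point $1$. Its query points are polynomials

$$
P_{t,k}(\lambda)=(1-\beta\gamma\mu\lambda)^kP_{t,0}(\lambda),\qquad P_{t,k}(0)=1 .
$$

We claim that, for some $t_0\ge0$, each $P_{t,k}$ with $t\ge t_0$ differs from all the other polynomials. If $A_0\ne0$, induction gives $\deg P_{t,k}=tE+k$, which proves the claim. If memory fades, then $A/B=\sum_j\kappa_jz^{-j}$ with $\sum_j\kappa_j=1$. Differentiating (7) at $\lambda=0$ gives

$$
P'_{t+1,0}(0)-P'_{t,0}(0)=-a\sum_{j\le t}\kappa_j\longrightarrow-a,\qquad P'_{t,k}(0)=P'_{t,0}(0)-\beta ak/E .
$$

In lexicographic order, these derivatives eventually decrease strictly and tend to $-\infty$. The claim follows in this case too.

Let $I=\{t_0,\dots,t_0+m\}$. Avoiding countably many values, choose $\lambda\in(1,1/q)$ so that each query point with $t\in I$ is nonzero and differs from every other query point. The global models of this run tend to zero. Their increments are a fixed nonzero multiple of $P_{t,0}(\lambda)$, so the query points tend to zero as well. Thus each query point with $t\in I$ is at a positive distance from zero and from the set of all the others.

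Put $\chi=(\lambda-1)(1-q\lambda)>0$. With $b_i=\chi y_i^2/2$, this run has $Q_{ij}=\chi(y_i-y_j)^2/2$. These quantities are nonnegative. They are bounded away from zero over all pairs $i\ne j$ having an index in a round of $I$.

*Inserting the wave.* Set $\xi'_t=0$ for $t\le t_0$ and $\xi'_t=\xi_t$ afterwards. Define $x'_t$ and $y'_{t,0}$ from $\xi'$ as for a wave, and put

$$
g'_{t,k}=\begin{cases}0,&t<t_0,\\(x'_t-x'_{t+1})/(\gamma E),&t\in I,\\g_{t,k},&t>t_0+m.\end{cases}
$$

This determines a solution of (7) with zero initial history. Give it the values $b'_{t,k}=r^tb_k$ after $I$, and zero otherwise. Outside $I$, its data are those of $\star$ or of the wave. So $Q'_{ij}\ge0$ unless an index lies in a round of $I$, and all $Q'_{ij}$ are uniformly bounded.

Take the orthogonal sum of the quadratic run and $\varepsilon$ times this solution. For a small $\varepsilon>0$, all its interpolation quantities $Q_{ij}+\varepsilon^2Q'_{ij}$ are nonnegative. For each $T>t_0+m$, Lemma A.1 therefore gives a loss in finite dimension on which the algorithm follows this sum for $T$ rounds.

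The initial squared distance is one. The final one is at least $\varepsilon^2\|x_0\|^2r^T$, where $x_0$ belongs to the wave and $\varepsilon$ is independent of $T$. This contradicts $\bar r<r$. ∎

**Lemma A.4 (A Markov chain certificate).** *Suppose no wave is admissible. Then there are $\tau_0,\dots,\tau_{E-1}>0$ and a Markov chain $Z$ on $(\mathbb Z\times\{0,\dots,E-1\})\cup\{\star\}$ with the following properties.*

1. *The state $\star$ is absorbing. Each other state has finitely many transitions, and these are invariant under shifts of the round index.*
2. *Started in round zero, the chain visits round $-n$ with probability $O(r^n)$.*
3. *Every wave satisfies*

$$
\sum_k\tau_k\,\mathbb E_{(0,k)}\langle c_{Z_1}-c_{0,k},v_{0,k}\rangle<0.\tag{10}
$$

*Proof.* Let $\mathcal W$ be the set of Gram arrays of waves normalized by $\|\xi_0\|^2+\sum_k\|c_{0,k}\|^2=1$. It is defined by positive semidefiniteness and by linear equations, each involving finitely many entries. Every entry is bounded, by Cauchy–Schwarz. So $\mathcal W$ is convex and compact in the product topology. If it is empty, the chain that jumps directly to $\star$ works, so assume it is not.

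By scaling, admissibility amounts to $b\ge0$ together with the constraints

$$
\begin{aligned}
Q_{(0,k),(n,l)}&=r^nb_l-b_k+\langle c_{n,l}-c_{0,k},v_{0,k}\rangle\ge0,\\
Q_{(0,k),\star}&=-b_k-\langle c_{0,k},v_{0,k}\rangle\ge0.
\end{aligned}
$$

Those in the second line bound $b$. By compactness, some finite family $F$ of constraints, containing the second line, is already infeasible on $\mathcal W\times\mathbb R^E_+$.

Consider the set of all vectors $(Q_{ij})_F-\zeta$ obtained from $\mathcal W\times\mathbb R_+^E$ and $\zeta\in\mathbb R_+^F$. It misses the origin. It is closed and convex, being the sum of a compact convex set and a finitely generated cone. Strict separation gives nonnegative weights $\tau_{k,l,n}$ and $\tau_{k,\star}$, supported on $F$, with two properties. The weighted sum of the $Q_{ij}$ is uniformly negative on $\mathcal W$ at $b=0$, and each $b_l$ has a nonpositive coefficient in it.

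Increase every $\tau_{k,\star}$ slightly. The first property persists, and the coefficients of the $b_l$ become negative. With $\tau_k=\tau_{k,\star}+\sum_{l,n}\tau_{k,l,n}$, this means that for some $\varepsilon>0$,

$$
\sum_{k,n}\tau_{k,l,n}r^n\le(1-\varepsilon)\tau_l\qquad\text{for all }l.\tag{11}
$$

Let $Z$ jump from $(t,k)$ to $(t+n,l)$ with probability $\tau_{k,l,n}/\tau_k$, and to $\star$ otherwise. Properties 1 and 3 hold by construction.

Let $\mathsf P$ be the transition matrix off $\star$, and let $\mathsf m(t,k)=r^{-t}\tau_k$. Inequality (11) says that $\mathsf m\mathsf P\le(1-\varepsilon)\mathsf m$. Hence

$$
\sum_{j\ge0}\mathsf P^j\big((0,k),(-n,l)\big)\le\frac{r^n\tau_l}{\varepsilon\tau_k},
$$

which proves property 2. ∎

We will refute the certificate using the following vectors.

**Lemma A.5 (A self-similar family).** *Let $d=(1+r)/\delta$. There are vectors $(e_n)_{n\in\mathbb Z}$ in a real Hilbert space with*

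$$
\langle e_j,e_n\rangle=r^n\big(d-\max\{n-j,1\}\big)\qquad(j\le n).
$$

*Put $e_\infty=0$. Let $v=\sum_{j\le0}\alpha_je_j$, where $\sum_j|\alpha_j|\rho^j<\infty$ and $\sum_j\alpha_j=1$, and define its lag as $\Lambda=-\sum_jj\alpha_j$. If*

$$
\delta\Lambda+\min\{\alpha_0,\delta\}\ge1+2r,\tag{12}
$$

*then $\langle e_n-e_0,v\rangle\ge0$ for all $1\le n\le\infty$.*

*Proof.* The proposed Gram array is $\rho^{j+n}R_{n-j}$, where $R_n=\rho^{|n|}(d-|n|)-\mathbf 1_{n=0}$. Let $H=1-2\rho\cos\omega+\rho^2$. The Poisson identity $\sum_n\rho^{|n|}e^{in\omega}=\delta/H$ and its derivative in $\rho$ give

$$
\sum_nR_ne^{in\omega}=\frac{2(1+r)}H-\frac{\delta^2}{H^2}-1=\frac{4r\sin^2\omega}{H^2}\ge0.
$$

So the array is positive semidefinite, and the vectors exist.

Write $F_n=\langle e_n,v\rangle$. Then

$$
F_0=d-\Lambda-\alpha_0,\qquad F_n=r^n(d-n-\Lambda)\quad(n\ge1).\tag{13}
$$

Therefore

$$
F_1-F_0=\delta\Lambda+\alpha_0-1-2r,\qquad F_{n+1}-F_n=r^n(\delta\Lambda+\delta n-1-2r)\quad(n\ge1).
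$$

By (12), the sequence $F_n$ is nondecreasing. Its limit is $F_\infty=0$. ∎

### A.2 Main result

*Proof of Theorem 1.* Let $r$ be the right side of (4) or (5), according to the claim being proved. We may assume $r>0$. Suppose that $\bar r<r$. Lemmas A.3 and A.4 provide a chain $Z$, and we construct a wave that violates (10).

*The wave.* Let $J$ be the smallest round visited by $Z_0,Z_1,\dots$, where $\star$ counts as round $\infty$. By property 2, $J>-\infty$ almost surely. Define

$$
c_{t,k}=\mathbb E_{(t,k)}\,e_J,\qquad\xi_t=\sum_{j\ge1}\nu_j\sum_ka_kc_{t-j,k}.
$$

By property 2 and Lemma A.2, these are series $\sum_n\alpha_ne_n$ with $\sum_n|\alpha_n|\rho^n<\infty$ and $\sum_n\alpha_n=1$. The same holds for $x_t$, $y_{t,k}$ and $v_{t,k}$.

Increasing $t$ by one shifts the coefficients, so inner products scale by $r$. Since $\nu$ inverts $N$, the second relation in (8) holds, even at the level of coefficients. Formula (13) shows that $c_{0,k}\neq0$. We have therefore defined a wave.

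*Its lags.* Each $c_{0,k}$ is a convex combination of the $e_n$ with $n\le0$, so $\Lambda(c_{0,k})\ge0$. The series for $y_{0,0}$ involves only $n\le-1$. Shifting coefficients gives $\Lambda(x_1)=\Lambda(x_0)-1$. Taking lags in (8), we obtain

$$
\Lambda(y_{0,0})=\frac1{\tilde a}\Big(1+\sum_ka_k\Lambda(c_{0,k})\Big)\ge\frac1a.\tag{14}
$$

We now check (12) for each $v_{0,k}$.

For (4), we have $\delta=3a/(1-q+a)$. By (9) and (14), $\alpha_0\ge0$ and $\Lambda\ge(1-q-a)/a$. Hence $\delta\Lambda\ge3-2\delta=1+2r$.

For (5), we have $E=1$ and $\delta=a(3-q)/(1-q+2a)$. This gives $\delta(1-q)/a=1+2r-q$, and $a\ge q/3$ gives $\delta\ge q$. Let $\eta=\mathbb P_{(0,0)}(J=0)$. Then $\alpha_0=q\eta\le\delta$, and

$$
\Lambda=\frac{1-q}a+\Lambda(c_{0,0})\ge\frac{1-q}a+1-\eta .
$$

Hence $\delta\Lambda+\alpha_0\ge1+2r+(\delta-q)(1-\eta)\ge1+2r$.

*The contradiction.* Start $Z$ at $(0,k)$, and let $J'$ be the smallest round visited by $Z_1,Z_2,\dots$. Then $J=\min\{0,J'\}$, and the Markov property gives $\mathbb Ec_{Z_1}=\mathbb Ee_{J'}$. By Lemma A.5,

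$$
\mathbb E_{(0,k)}\langle c_{Z_1}-c_{0,k},v_{0,k}\rangle=\mathbb E_{(0,k)}\big[\mathbf 1_{J'>0}\langle e_{J'}-e_0,v_{0,k}\rangle\big]\ge0 .
$$

This holds for every $k$, contradicting (10). ∎

## B Proof of Theorems 2 and 3

When $\beta=0$ and the anchor is common, all gradients in round $t$ are evaluated at $u_t$. Put $c_t=u_t-\nabla f(u_t)/\mu$. For arbitrary heterogeneity,

$$
x_{t+1}=x_t-a(u_t-c_t-\epsilon_t),\tag{15}
$$

where $\epsilon_t$ is conditionally centered and $\mathbb E\|\epsilon_t\|^2\le S\sigma^2/(E\mu^2)$. In both proofs we take $f_\star=0$ and write $r=\rho^2$ and $\delta=1-r$.

### B.1 Main result for the optimal filter

*Proof of Theorem 2.* Let $z$ denote the forward shift, and define

$$
\mathcal A(z)=\delta^2z^2-q(z-r)^2,\qquad\mathcal B(z)=(1-q)z^2+r(q+\delta)z-r^2 .
$$

Rule (6) reads $a\mathcal Bu=\mathcal Ax$. Since $\delta(1-q)/a=1+2r-q$, we have $a\mathcal B(1)=\mathcal A(1)=\delta^2(1-q)>0$.

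The weight of $x_t$ in (6) vanishes only if $\delta^2=q$. In that case $\mathcal B(-1)=\delta r^2>0$ and $\mathcal B(0)<0$, so both roots of $\mathcal B$ lie in $(-1,1)$. The rule is therefore stationary.

Take exact gradients, and put $c_t=x_0$ for $t<0$. Then (6) and (15) hold for all integers $t$. Let $v_t=(1-q)u_t+qc_t$. Expansion gives

$$
(z-1)\mathcal B+\mathcal A=(1-q)(z-r)(z^2-r),
$$

so eliminating $x$ yields $(1-q)(z-r)(z^2-r)u=\mathcal Ac$. It follows that

$$
(z^2-r)(1-rz^{-1})v=\big[\delta^2z+q(z-1)(z-r)\big]c=\big[\omega_+(z+\rho)^2+\omega_-(z-\rho)^2\big]c,
$$

where

$$
\omega_+=\frac{\delta^2-q(1-\rho)^2}{4\rho},\qquad\omega_-=\frac{q(1+\rho)^2-\delta^2}{4\rho}.
$$

Both weights are positive, because $(1-\rho)^2<q<(1+\rho)^2$.

Define $\zeta^\pm_{t+1}=\pm\rho\zeta^\pm_t+c_t$, with $\zeta_t^\pm=x_0/(1\mp\rho)$ for $t\le0$. Then

$$
v_t-rv_{t-1}=\sum_\pm\omega_\pm(\zeta^\pm_{t+1}\pm\rho\zeta_t^\pm).\tag{16}
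$$

Indeed, the difference of the two sides is annihilated by $z^2-r$ and is constant for $t<0$, so it is zero.

Let $h_t=Q_{t,\star}\ge0$, as in Lemma A.1. For $t\ge1$, the inequality $rQ_{t-1,t}+\delta Q_{\star,t}\ge0$ and (16) give

$$
h_t-rh_{t-1}\le-\langle c_t,v_t-rv_{t-1}\rangle=-\sum_\pm\omega_\pm\big(\|\zeta^\pm_{t+1}\|^2-r\|\zeta^\pm_t\|^2\big).
$$

Thus $h_t+\sum_\pm\omega_\pm\|\zeta^\pm_{t+1}\|^2$ contracts by $r$ in each round. Its initial value is $O(\|x_0\|^2)$, where constants depend only on $q$ and $a$.

Hence $\zeta^\pm_t$ and $c_t$ are $O(\rho^t\|x_0\|)$. By (16) and $r<\rho$, so are $v_t$, $u_t$ and $x_{t+1}-x_t$. Since $\mathcal A(1)\ne0$, rule (6) gives the same bound for $x_t$. ∎

### B.2 Main result for the moving average

*Proof of Theorem 3.* First let $\beta=0$, and put $\zeta_t=(u_t-ru_{t-1})/\delta$, so that $\zeta_0=x_0$. Using $(1-\rho^3)a=(1-\rho)\delta$, the anchor rule and (15) give

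$$
\zeta_{t+1}=\rho\zeta_t+(1-\rho)(c_t+\epsilon_t).
$$

The function $\phi(y)=f(y)/\mu-\|y\|^2/2$ is nonnegative, convex and $(1-q)/q$-smooth. It vanishes at zero, and $\nabla\phi(u_t)=-c_t$. Therefore

$$
\phi(u_{t-1})\ge\phi(u_t)+\langle c_t,u_t-u_{t-1}\rangle,\qquad0\ge\phi(u_t)+\langle c_t,u_t\rangle+\frac{q\|c_t\|^2}{2(1-q)} .
$$

Adding these with weights $r$ and $\delta$ yields

$$
\phi(u_t)-r\phi(u_{t-1})\le-\delta\langle c_t,\zeta_t\rangle-\frac{\delta q\|c_t\|^2}{2(1-q)}.
$$

Let $V_t=\|\zeta_t\|^2+\frac{2\rho}{1+\rho}\phi(u_{t-1})$, and note that $V_0\le2\Delta/\mu$. The cross terms cancel, leaving

$$
\mathbb EV_{t+1}\le r\,\mathbb EV_t+(1-\rho)\Big(1-\rho-\frac{\rho q}{1-q}\Big)\mathbb E\|c_t\|^2+(1-\rho)^2\frac{S\sigma^2}{E\mu^2}.
$$

The middle term is nonpositive, because $1-\rho\le3a/2\le q$. Also, $(1-\rho)^2/\delta\le a$. Hence $\mathbb EV_t\le r^tV_0+M$, with $M=\gamma S\sigma^2/\mu$.

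Let $\|\cdot\|_2$ denote the root mean square norm. From $u_t=ru_{t-1}+\delta\zeta_t$, induction gives $\|u_t\|_2\le(1+\rho)\rho^t\sqrt{V_0}+\sqrt M$ for $t\ge-1$. Moreover,

$$
x_t=\frac{(1+\rho)\zeta_t+\rho^2u_{t-1}}{1+\rho+\rho^2},\qquad\text{so}\qquad\|x_t\|_2\le\tfrac43\rho^t\sqrt{V_0}+\sqrt M .
$$

The first claim follows from $f(x)\le L\|x\|^2/2$.

Now let $\beta>0$ and $\sigma=\Gamma=0$. Then $\|\nabla f_i(w)\|\le L\|w\|$, so every local iterate of round $t$ is $O(\|\zeta_t\|+\|u_{t-1}\|)$. Since $\widetilde w^i_{t,k}-u_t=\beta(w^i_{t,k}-u_t)$, equation (15) holds with a deterministic error of norm $O(\beta)(\|\zeta_t\|+\|u_{t-1}\|)$. The same computation gives

$$
V_{t+1}\le rV_t+O(\beta)\big(\|\zeta_t\|^2+\|u_{t-1}\|^2\big).
$$

By convexity, $\|u_t\|^2\le r\|u_{t-1}\|^2+\delta\|\zeta_t\|^2$. So $V_t+\sqrt\beta\,\|u_{t-1}\|^2$ is multiplied by at most $r+O(\sqrt\beta)$ in each round. This quantity dominates a positive multiple of $\|x_t\|^2$, which proves the second claim. ∎

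## C Proof of Theorems 4 and 5

### C.1 Preliminary results

We use the extended maximum principle [21, Section 3.6] on domains bounded by lines and circular arcs. It states that a subharmonic function is nonpositive if it is bounded above and has nonpositive upper limits at all but finitely many boundary points. The exceptional points may include $\infty$.

On the half-disc $\mathcal D=\{|\omega|<1,\ \operatorname{Re}\omega>0\}$, the harmonic function $\frac4\pi\operatorname{Re}\arctan\omega$ is bounded. It equals one on the open arc and zero on the open diameter.

**Lemma C.1 (Growth limits decay).** *Let $q<1/2$ and $\tau>0$. If a polynomial satisfies $P(0)=1$ and $|P(\lambda)|\le e^{\tau|\lambda|}$ on $\mathbb C$, then*

$$
\max_{[1,1/q]}|P|\ge\exp\Big(-\frac{\pi\tau}{1-2q}\Big).
$$

*Proof.* Put $\tau'=\tau/(1-2q)$, and write the maximum as $e^{-R\tau'}$. Define

$$
\lambda(\omega)=\frac{(1-\omega^2)^2}{1+(1-4q)\omega^2},\qquad U(\omega)=\frac1{\tau'}\ln|P(\lambda(\omega))| .
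$$

Since $|1-4q|<1$, the function $U$ is subharmonic and bounded above on $\mathcal D$.

On the diameter, $\lambda(iy)$ increases from $1$ to $1/q$ as $|y|$ goes from zero to one. So $U\le-R$ there. On the arc $\omega=e^{i\varphi}$, the numerator of $\lambda$ has modulus $4\sin^2\varphi$, and the denominator has modulus at least $(2-4q)\cos\varphi$. So $U\le2\sin^2\varphi/\cos\varphi$ there.

These two bounds are exactly the boundary values of $\operatorname{Re}F$, where

$$
F(\omega)=\frac{4\omega}{1+\omega^2}-2\omega+R\Big(\frac4\pi\arctan\omega-1\Big).
$$

The first term has nonnegative real part on $\mathcal D$, so $\operatorname{Re}F$ is bounded below. The maximum principle gives $U\le\operatorname{Re}F$.

Let $\omega$ increase to $1$ along the real axis. Since $\lambda$ has a double zero at $1$ and $P(0)=1$, we have $U(\omega)=O((1-\omega)^2)$. As $F(1)=0$, this forces $F'(1)\le0$. But $F'(1)=2R/\pi-2$, so $R\le\pi$. ∎

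### C.2 Main results

On a common quadratic loss with Hessian $\mu H$, every point of an averaging scheme has the form $P(H)x_0$. A step turns two available polynomials $P_1,P_2$ into $P_1-\gamma\mu\lambda P_2$.

*Proof of Theorem 4.* Let $H$ be diagonal, with the $n+1$ Chebyshev nodes $\lambda_j$ of $[1,1/q]$ as its entries. Let $x_0=(1,\dots,1)$. By induction, whatever weights are chosen, the output polynomial satisfies

$$
\deg P\le n,\qquad P(0)=1,\qquad|P(\lambda)|\le(1+\gamma\mu|\lambda|)^n\quad(\lambda\in\mathbb C).
$$

Let $\alpha_0,\dots,\alpha_n$ be its Chebyshev coefficients on $[1,1/q]$. Discrete orthogonality and Cauchy–Schwarz give

$$
\frac{\|x\|^2}{\|x_0\|^2}=\frac1{n+1}\sum_jP(\lambda_j)^2=\alpha_0^2+\frac12\sum_{k\ge1}\alpha_k^2\ge\frac{\max_{[1,1/q]}P^2}{2n+1}.
$$

Now apply Lemma C.1 with $\tau=\gamma\mu n$. ∎

*Proof of Theorem 5.* Fix $R'\in(R,\pi)$, and let $\tau>0$.

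*The scheme.* First take $\lceil1/(\gamma\mu)\rceil$ steps, all with the gradient evaluated at $x_0$. The hull then contains $1-\vartheta\lambda$ for every $\vartheta\in[0,1]$.

Next let $n'=\lfloor\tau/(\gamma\mu)\rfloor$, and start client $j\in\{0,\dots,n'\}$ at $1-\vartheta_j\lambda$. For $n'$ steps, each client updates its own iterate using the gradient at the next client's iterate. The last client uses its own. Client zero ends with

$$
\sum_{j=0}^{n'}\binom{n'}j(-\gamma\mu\lambda)^j(1-\vartheta_j\lambda).
$$

As $\gamma\mu\to0$, dominated convergence shows that this tends uniformly on $[1,1/q]$ to

$$
P_\vartheta(\lambda)=\sum_{j\ge0}\frac{(-\tau\lambda)^j}{j!}(1-\vartheta_j\lambda).
$$

The output may be any convex combination of client zero's iterate and $x_0$. The total number of steps satisfies $\gamma\mu n\le\tau+1+\gamma\mu$. It thus suffices to show that, for all large $\tau$, some convex combination of $1$ and a function $P_\vartheta$ has sup norm below $e^{-R'\tau}$ on $[1,1/q]$.

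*Separation.* Suppose this fails for a given $\tau$. These combinations form a convex set. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[1,1/q]$, of total variation one, that integrates each of them to at least $e^{-R'\tau}$. Write

$$
G(z)=\int e^{-z\lambda}\,d\nu(\lambda)=\sum_{j\ge0}m_j\frac{z^j}{j!}.
$$

Then $m_0>0$, and for all sequences $\vartheta_j\in[0,1]$,

$$
G(\tau)+\sum_{j\ge0}\vartheta_jm_{j+1}\frac{\tau^j}{j!}\ge e^{-R'\tau}.
$$

Taking $\vartheta=0$ gives $G(\tau)\ge e^{-R'\tau}$. Taking $\vartheta_j=\mathbf 1_{m_{j+1}<0}$ shows that the negative terms in the series for $G(\tau)$ have total modulus at most $\tau G(\tau)$. Therefore

$$
|G(z)|\le(1+2\tau)G(\tau)\qquad(|z|\le\tau).
$$

Since $\lambda\ge1$, we also have $|G(z)|\le e^{-\operatorname{Re}z}$ on the right half-plane.

*The contradiction.* Let $U(\omega)=\tau^{-1}\ln|G(\tau\omega)/G(\tau)|$ and $\varepsilon_\tau=\tau^{-1}\ln(1+2\tau)$. The function $U$ is subharmonic and $U(1)=0$. It is at most $\varepsilon_\tau$ on the closed unit disc, and at most $R'-\operatorname{Re}\omega$ on the right half-plane.

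On $\Omega=\{|\omega|>1,\ \operatorname{Re}\omega>0\}$, consider

$$
\Phi(\omega)=\frac1\omega-\omega+R'\Big(1-\frac4\pi\arctan\frac1\omega\Big).
$$

Its real part is zero on the arc and $R'$ on the two imaginary rays. Moreover, $U-\operatorname{Re}\Phi$ is bounded above on $\Omega$. The maximum principle gives $U\le\varepsilon_\tau+\operatorname{Re}\Phi$ there.

Now $\Phi(1)=0$ and $\Phi'(1)=2R'/\pi-2<0$. Consider the function equal to zero on the unit disc and to $\operatorname{Re}\Phi$ on $\Omega$. On a sufficiently small circle centered at $1$, it has a negative mean $-\eta$, which does not depend on $\tau$. The sub-mean value inequality gives

$$
0=U(1)\le\varepsilon_\tau-\eta .
$$

This is false for all large $\tau$, which completes the proof. ∎
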